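# Benign Overfitting at Every Depth: Fully Trained Neural Network Classifiers for Noisy Linear Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benign overfitting was discovered in deep networks, but its analysis for gradient descent has largely been confined to one hidden layer or to the kernel regime. We prove that it occurs in fully connected networks of every depth and every width, with smooth leaky activations, when all layers are trained on the logistic loss from a small i.i.d. Gaussian initialization. The data are a sub-Gaussian mixture in which an adversary flips a constant fraction of the labels, and the dimension may be nearly linear in the sample size. Gradient descent interpolates in polynomially many steps. From then on its test error is minimax optimal up to a constant in the exponent, while the norm of every layer diverges. At late times, any noise rate below $1/2$ is tolerated, with an exponent that does not depend on the depth, the width or the activation. The main tool is an entrywise form of the balancedness law of deep linear networks, which survives the nonlinearity.

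## 1 Introduction

A deep network can fit corrupted labels exactly and still predict well. Frei, Chatterji and Bartlett [FCB22] proved this for a network outside the kernel regime. Their network has one hidden layer, a frozen output layer and a smooth leaky activation. Their data are $n$ samples from clusters at $\pm\mu\in\mathbb R^p$, with $p\gtrsim n\|\mu\|^2+n^2\log n$.

Their argument relies on training only the layer that touches the inputs. Nearly orthogonal samples then act almost separately, and a sample whose loss lags behind corrects itself. In a fully trained deep network, the upper layers are shared by all samples and affect each margin as much as the first layer does. The gradient reaching a neuron is also a sum over paths whose signs can cancel. At arbitrary width, it is not even clear that the loss tends to zero.

We show that benign overfitting nevertheless holds at every depth and width. We also remove the log-concavity assumption of [FCB22] and replace $n^2\log n$ by $n\log^2n$. The proof has three parts.

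1. Near the origin the network is almost linear. As it escapes, each neuron acquires a sign, and each weight takes the product of the signs of its two neurons.
2. While this pattern lasts, paths cannot cancel. The conservation law of deep linear networks then holds entry by entry, up to constant factors, however far the weights move.
3. This law controls each neuron separately. The control preserves the sign pattern forever, and it forces each first-layer neuron to spread its weight over the sample.

### 1.1 Related Work

The loss ratio argument of [FCB22] originates in the linear analysis of Chatterji and Long [CL21]. Later two-layer results treat nonsmooth activations [XG23], KKT points of margin maximization [FVBS23], the hinge loss with $p\gtrsim n$ [KGM+24], and directional convergence on mixtures without label noise [Has25]. For deep networks, benign overfitting is known under lazy training [ZLC+23] and with linear activations [CL23]. The recent paper [DN26] trains deep leaky ReLU networks on Gaussian mixtures with fresh samples at each step, so no noisy sample is interpolated. General implicit bias theorems for deep networks [LL20, CZW+25] assume that the loss is already small.

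Several of our ingredients have earlier sources. Balancedness and the resulting alignment of deep linear networks are from [ACH18, DHL18, JT19]. Le and Jegelka [LJ22] extend these to parts of ReLU networks. Early alignment under small initialization is studied in [MBG18, ZZL+22]. Invariant sign patterns are used for two-layer networks in [PL21, FVB+23]. To our knowledge, the entrywise balance law and the theorems below are new.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For $v\in\mathbb R^n$, let $\operatorname{rms}(v)=\|v\|/\sqrt n$. For a sequence, $\Delta X(s)=X(s+1)-X(s)$.

**Inequalities and absolute values of vectors and matrices are entrywise.** The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C'$ depend only on the parameters $L,\gamma,\beta$ below, unless stated otherwise.

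### 2.2 Setting

A clean example is $x=\tilde y\mu+z$, where $\tilde y$ is a uniform sign independent of $z\in\mathbb R^p$. The coordinates of $z$ are independent and satisfy $\mathbb Ee^{\lambda z_j}\le e^{\lambda^2/2}$ for all $\lambda$. We assume $q:=\mathbb E\|z\|^2\ge\beta p$ for a constant $\beta>0$.

An adversary inspects $n$ independent clean examples and flips at most $\eta n$ labels, producing $(x_i,y_i)_{i\le n}$. We measure the clean test error
$$\operatorname{err}(W)=\mathbb P\big(\tilde yf(x;W)\le0\big).$$
If test labels are also corrupted at rate $\eta$, the error is at most $\eta+\operatorname{err}(W)$.

The network has $L\ge2$ layers, hidden width $m\ge1$ and a scalar output:
$$f(x;W)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)).$$
As in [FCB22], the activation is *$\gamma$-leaky and $H$-smooth*: $\phi(0)=0$, $0<\gamma\le\phi'\le1$, and $\phi'$ is $H$-Lipschitz.

Let $\ell(z)=\log(1+e^{-z})$, $g=-\ell'$, and $\hat L(W)=\frac1n\sum_i\ell(y_if(x_i;W))$. All weights are initialized i.i.d. $\mathsf N(0,\omega^2)$, independently of the training data. All layers are updated by
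$$W(t+1)=W(t)-\alpha\nabla\hat L(W(t)).$$

Fix $\delta\in(0,1/2)$ and put $N=2pm(1+H)/\delta$. For constants $C$ and $D$, we assume:

- **(A1)** $n\ge C\log(1/\delta)$.
- **(A2)** $p\ge Cn\max\{\|\mu\|^2,\log^2(3n)\}$.
- **(A3)** $0<\alpha,\omega\le N^{-D}$.

We set $T=D\log(1/\omega)/(\alpha\omega^{L-2})$.

## 3 Main Results

**Theorem 3.1.** *There are $C=C(L,\gamma,\beta)$ and $D=D(L,\gamma,\beta,\delta)$ with the following property. If (A1)–(A3) hold and $\eta\le1/C$, then with probability at least $1-2\delta$, for all $t>T$:*

1. *The training loss satisfies $\hat L(W(t))\le C/(\alpha(t-T))$. In particular, every training label is fitted once $t>T+2Cn/\alpha$.*
2. *The test error satisfies*
$$\operatorname{err}(W(t))\le2\exp\Big(-\frac{n\|\mu\|^4}{Cp}\Big).$$

For $\alpha=\omega=N^{-D}$, interpolation takes polynomially many steps. For $z\sim\mathsf N(0,I)$, the minimax error is at least $c\exp(-C'\min\{\|\mu\|^2,n\|\mu\|^4/p\})$ even without label noise [GV19, Appendix B]. Under (A2), the exponent in Theorem 3.1 is therefore optimal up to a constant.

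That constant, and the tolerated noise rate, depend on the depth. Both dependencies disappear with continued training.

**Theorem 3.2.** *Suppose that $\phi'$ has limits at $\pm\infty$, and fix any $\eta<1/2$. Let (A1)–(A3) hold with $C$ and $D$ depending also on $\eta$. Then with probability at least $1-2\delta$, part 1 of Theorem 3.1 holds and*
$$\limsup_{t\to\infty}\operatorname{err}(W(t))\le4\exp\Big(-\frac{(1-2\eta)^2\,n\|\mu\|^4}{8p}\Big).$$

The extra hypothesis holds for every convex $\phi$, including the smoothed leaky ReLU of [FCB22]. The next result shows that no layer stays near its initialization.

**Proposition 3.3.** *On the event of Theorem 3.1 there is $\rho(t)\to\infty$ such that $\|W_l(t)\|_2\asymp\|W_l(t)\|_F\asymp\rho(t)$ for all $l$ and $t>T$.*

Finally, [FCB22] ask what happens when the optimal classifier is nonlinear. In the present regime, no depth or width suffices to learn the simplest example.

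**Proposition 3.4.** *Suppose that $\phi'$ has limits at $\pm\infty$. Replace the data by $x=s\mu_y+z$ without label noise, where $y,s$ are independent uniform signs, $z\sim\mathsf N(0,I)$, and $\mu_+\perp\mu_-$ have common norm $\|\mu\|$. Fix $\Lambda_0\geq 1$. If $n\|\mu\|^4/p\le\Lambda_0$ and (A1)–(A3) hold with $C,D$ depending also on $\Lambda_0$, then $\liminf_t\operatorname{err}(W(t))\ge1/5$ with probability at least $1-2\delta$.*

Both propositions are proved in Appendix B.

## 4 Proof of Theorems 3.1 and 3.2

The lemmas in this section are proved in Appendix A. Let $Z\in\mathbb R^{n\times p}$ have rows $y_ix_i^\top/\sqrt q$, and put $\nu=\sqrt{q/n}$. We call the sample *$\kappa$-nearly orthogonal* if $n\le q\le p$ and
$$ZZ^\top=I+A+B,\qquad\|A\|_2\le\frac{\kappa}{\log(3n)},\qquad\max_{i,k}|B_{ik}|\le\frac\kappa n.$$

**Lemma 4.1.** *For every $\kappa>0$ and all large enough $C$, with probability at least $1-\delta$ the sample is $\kappa$-nearly orthogonal, $\sum_i\langle z_i,\mu\rangle^2\le8n\|\mu\|^2$, and $|\sum_i\tilde y_i|\le\kappa n$.*

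The analysis of training uses only near orthogonality. From now on, $\kappa$ is small enough in terms of $L,\gamma$, and $D$ is large enough in terms of $L,\gamma,\kappa,\delta$. Implicit constants do not depend on $\kappa$.

Our first step shows that every layer is nearly rank one when the network leaves the origin.

**Lemma 4.2.** *With probability at least $1-\delta$ over the initialization, there are a time $t_0\le T/2$, a number $\rho_0\ge\omega$ with $\nu\rho_0^L\le\kappa$, and unit vectors $\xi_1,\dots,\xi_{L-1}\in\mathbb R^m$ such that*
$$\|W_l(t_0)-\rho_0\xi_l\xi_{l-1}^\top\|_2\le\kappa\rho_0\xi_{\min}^2/p\qquad(1\le l\le L).$$
*Here $\xi_0=Z^\top\mathbf 1/\|Z^\top\mathbf 1\|$, $\xi_L=1$, and $\xi_{\min}=\min_{1\le l<L,\,j}|\xi_{l,j}|>0$.*

We work on this event and absorb the signs. Let $S_l=\operatorname{diag}(\operatorname{sgn}\xi_l)$ for $l\ge1$ and $S_0=I$, and rename $S_lW_lS_{l-1}$ as $W_l$. This is an orthogonal change of parameters, so it commutes with gradient descent. Now $yf(x)=h^L$, where
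$$h^1=W_1yx,\qquad h^{l+1}=W_{l+1}\phi_{y,l}(h^l),\qquad\phi_{y,l}(h)=yS_l\phi(yS_lh).$$
Each coordinate $\phi_{y,l,j}$ vanishes at zero and has slope in $[\gamma,1]$. Also $W_l(t_0)\asymp\rho_0|\xi_l||\xi_{l-1}|^\top$ for $l\ge2$.

For sample $i$, let $M_i=h_i^L$ be its margin and let $d_i^l=\partial M_i/\partial h_i^l$. Define
$$r_i=\frac{\alpha\sqrt q}{n}g(M_i),\qquad G=\operatorname{rms}(g(M_i)),\qquad M=\ell^{-1}(\hat L).$$
Thus $\|r\|=\alpha\nu G$.

We split each weight matrix into a nondecreasing part $U_l$ and a remainder. For the first layer, set
$$U_1(t_0)=\frac{\rho_0|\xi_1|\mathbf 1^\top}{\|Z^\top\mathbf 1\|},\qquad\Delta U_1=\sum_ir_id_i^1e_i^\top,\qquad E_0=W_1(t_0)-U_1(t_0)Z.$$
Then, for $t\ge t_0$,
$$W_1=E_0+U_1Z,\qquad h_i^1=\sqrt q\,(U_1+E)e_i,\qquad E:=U_1(A+B)+E_0Z^\top.\tag{1}$$
Using secant slopes, write $\phi_{y_i,l}(h_i^l)=J_i^lh_i^1$. Here $J_i^l$ is the product $W_l\cdots W_2$ interlaced with diagonal matrices whose entries lie in $[\gamma,1]$. For $l\ge2$, set $U_l(t_0)=W_l(t_0)$ and split $\Delta W_l=\Delta U_l+R_l$, where
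$$\Delta U_l=\sum_ir_id_i^l(J_i^{l-1}U_1e_i)^\top,\qquad R_l=\sum_ir_id_i^l(J_i^{l-1}Ee_i)^\top.$$
Let $w\in\mathbb R^m$ list the row norms of $U_1$. For $0\le l\le L$, put
$$\rho=\|U_L\|,\qquad b^l=(U_L\cdots U_{l+1})^\top,\qquad u^l=b^l/\rho^{L-l},\qquad\tau=\|r\|\rho^{L-2},$$
with $b^L=1$. We call step $s\ge t_0$ *regular* if the following hold.

- **(R1)** For $l\ge2$, $\sum_{t_0\le s'\le s}|R_l(s')|\le U_l(s)/2$ and $\Delta U_l(s)\le U_l(s)$.
- **(R2)** $\sum_{t_0\le s'\le s}\Delta U_1(s')\Delta U_1(s')^\top\le U_2(s)^\top U_2(s)$.
- **(R3)** At time $s$, $\tau\le\kappa$, $\hat L\le3G$, and $\Delta\hat L\le-\|\Delta W_1\|_F^2/(2\alpha)$.

A time $t\ge t_0$ is *good* if all steps in $[t_0,t)$ are regular. By induction using (R1), up to a good time every $U_l$ is positive and nondecreasing, and $W_l\asymp U_l$ for $l\ge2$. Since no paths cancel, $d_i^l\asymp b^l$ and $J_i^l\asymp U_l\cdots U_2$. Therefore
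$$\Delta U_l\asymp b^l(U_{l-1}\cdots U_1r)^\top\quad(l\ge1),\qquad|R_l|\lesssim b^l(U_{l-1}\cdots U_2|E|r)^\top\quad(l\ge2),\tag{2}$$
$$M_i=M_i^\circ+\varepsilon_i,\qquad M_i^\circ\asymp\sqrt q\,\rho^Lu_i^0,\qquad|\varepsilon_i|\lesssim\sqrt q\,(|E|^\top b^1)_i.\tag{3}$$
Row $j$ of $E$ has norm $\lesssim\kappa w_j$.

By (2), $U$ evolves like a deep linear network with input $r$, with each update distorted by a bounded factor. This gives the balance law.

**Lemma 4.3.** *At a good time, $U_lU_l^\top\asymp U_{l+1}^\top U_{l+1}$ for $1\le l<L$. Consequently, for all $l$,*
$$U_lu^{l-1}\asymp\rho u^l,\qquad\|u^l\|\asymp1,\qquad\|U_l\|_F\asymp\rho.$$

Next, the margin is as large as the norm permits, and the length of the trajectory is comparable to the norm.

**Lemma 4.4.** *At a good time $t$,*
$$M\asymp\nu\rho^L,\qquad\operatorname{rms}(M_i)\lesssim M,\qquad\operatorname{rms}(\varepsilon_i)\lesssim\kappa M,\qquad\sigma:=\rho_0+\sum_{t_0\le s<t}\rho(s)\tau(s)\asymp\rho.$$
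*Moreover, $\Delta M\gtrsim\nu\rho^L\tau$ at every step in $[t_0,t)$.*

In place of a bound on loss ratios, we show that no large set of samples is neglected.

**Lemma 4.5.** *For each $\epsilon\in(0,1]$ there is $c_\epsilon>0$ such that, if $\kappa\le c_\epsilon$, then at every good time $\sum_{i\in I}u_i^0\ge c_\epsilon\sqrt n$ whenever $|I|\ge\epsilon n$.*

Together, these facts control every neuron and every weight.

**Lemma 4.6.** *At a good time $t$, we have $w\asymp\rho u^1\asymp U_1\mathbf 1/\sqrt n$. For $l\ge2$, the matrices $X_l=\rho u^l(u^{l-1})^\top$ satisfy*
$$\Delta U_l\lesssim\tau X_l,\qquad|R_l|\lesssim\kappa\tau X_l,\qquad X_l(t)+\sum_{t_0\le s<t}\tau(s)X_l(s)\lesssim U_l(t).$$

This closes the induction.

**Lemma 4.7.** *Every $t\ge t_0$ is good. For $t>T$, $\hat L(W(t))\lesssim1/(\alpha(t-T))$. In particular, $\rho\to\infty$.*

For Theorem 3.2, we show that samples with the same training label eventually receive nearly the same coefficients. Let $I_\pm=\{i:y_i=\pm1\}$. Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that sum to zero on each of $I_+$ and $I_-$.

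**Lemma 4.8.** *Suppose that $\phi'$ has limits at $\pm\infty$ and $|I_\pm|\ge\theta n$. For every $\epsilon>0$, if $\kappa$ is small enough in terms of $L,\gamma,\theta,\epsilon$, then $\limsup_t\|U_1\Pi\|_F/\rho<\epsilon$.*

We also need one tail bound. For unit $v$ we have $\mathbb E\exp(\langle v,z\rangle^2/4)\le\sqrt2$. Convexity and Markov's inequality then give, for any fixed matrix $Y$,
$$\mathbb P(\|Yz\|>s\|Y\|_F)\le2e^{-s^2/4}.\tag{4}$$

**Proof of Theorem 3.1.** Lemmas 4.1 and 4.2 hold together with probability at least $1-2\delta$. Part 1 follows from Lemma 4.7, since $\hat L<(\log2)/n$ forces all margins to be positive.

For part 2, let $\Lambda=n\|\mu\|^4/p$. We may assume $\Lambda\ge1$, so that $\|\mu\|^2\ge C$ by (A2). By Lemma 4.1,
$$\sqrt q\,Z\mu=\|\mu\|^2(\mathbf 1+v),\qquad\operatorname{rms}(v)\le2\sqrt\eta+\sqrt8/\|\mu\|.$$
For large $C$, equation (1) and Lemma 4.6 give
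$$(W_1\mu)_j\ge w_j\|\mu\|^2\sqrt{n/q}\,\big(c-\operatorname{rms}(v)\big)-C'\kappa w_j\|\mu\|/p\gtrsim w_j\sqrt\Lambda.$$
For a test point, secant slopes give $\tilde yf(x)=\langle J,W_1(\mu+\tilde yz)\rangle$ with $J\asymp b^1\asymp\rho^{L-2}w$. Hence
$$\tilde yf(x)\ge\rho^{L-1}\big(c\rho\sqrt\Lambda-C'\|W_1z\|\big).$$
Since $\|W_1\|_F\lesssim\rho$, the claim follows from (4). ∎

**Proof of Theorem 3.2.** Here constants may depend on $\eta$. Part 1 of Theorem 3.1 did not use the noise rate. Again assume $\Lambda\ge1$.

For small $\kappa$, both classes have at least $(1-2\eta)n/4$ elements. Let $v_\pm=\sum_{i\in I_\pm}y_ix_i$, and let $\bar c_\pm$ be the mean of the columns of $U_1$ over $I_\pm$. By (1),
$$W_1=\frac{\bar c_+v_+^\top+\bar c_-v_-^\top}{\sqrt q}+Y,\qquad Y=E_0+U_1\Pi Z.$$
We have $\bar c_\pm\ge0$ and $\bar c_++\bar c_-\gtrsim\rho u^1/\sqrt n$. So for any $x$, any sign $y$ and any $\lambda\ge0$,
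$$\min_\pm\langle v_\pm,yx\rangle\ge\lambda\quad\Longrightarrow\quad yf(x)\ge\rho^{L-1}\Big(\frac{c\rho\lambda}{\sqrt{nq}}-C'\|Yx\|\Big).\tag{5}$$

Apply Lemma 4.8, taking $\kappa\le\epsilon$. For large $t$ it gives $\|Y\|_F\lesssim\epsilon\rho$. Since $\|Z\mu\|\lesssim\sqrt\Lambda$, it also gives $\|Y\mu\|\lesssim\epsilon\rho\sqrt\Lambda$. By (4), $\|Yx\|\lesssim\epsilon\rho\sqrt\Lambda$ except with probability $2e^{-\Lambda}$. Take $\lambda=\epsilon_1n\|\mu\|^2$, with $\epsilon$ a small enough multiple of $\epsilon_1$. The lower bound in (5) is then positive.

It remains to check the hypothesis of (5) for $y=\tilde y$. The sum $\sum_{i\in I_\pm}y_i\tilde y_i$ equals the number of clean labels equal to $\pm1$, minus the total number of flips. Thus
$$\langle v_\pm,\mu\rangle\ge n\|\mu\|^2\big(\tfrac12-\eta-\kappa-\sqrt8/\|\mu\|\big),\qquad\|v_\pm\|^2\le(1+2\kappa)\big(\tfrac12+\eta+\kappa\big)np.$$
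Each of the two inequalities $\langle v_\pm,\tilde yx\rangle\ge\lambda$ fails with probability at most
$$\exp\big(-(\langle v_\pm,\mu\rangle-\lambda)^2/(2\|v_\pm\|^2)\big).$$
As $\kappa,\epsilon_1,1/C\to0$, the resulting coefficient of $\Lambda$ tends to $(1-2\eta)^2/(4(1+2\eta))$, which exceeds $(1-2\eta)^2/8$. Choose $\epsilon_1$, then $\epsilon$, then $\kappa$, then $C$, and take a union bound. ∎

## 5 Discussion

In the high-dimensional mixture model, benign overfitting needs neither a shallow architecture, nor frozen layers, nor large width. The sign pattern chosen early in training persists, and the first layer eventually approaches the span of the two class sums. This explains both the tolerance of label noise and the failure in Proposition 3.4.

The results have limits. We need a polynomially small initialization, smoothness at the origin and $\gamma>0$, so exact ReLU and leaky ReLU are not covered. The constants in (A1)–(A3) grow with the depth. Theorem 3.2 gives no bound on the time at which its exponent takes effect. Since smoothness produces the sign pattern only through Lemma 4.2, finding a nonsmooth version of that lemma is a natural next problem.

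## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.1

Let $\Xi$ have rows $z_i^\top$. For unit $a\in\mathbb R^n$, the coordinates of $\Xi^\top a$ are independent and sub-Gaussian, and $\mathbb E\|\Xi^\top a\|^2=q$. Bernstein's inequality and a $1/4$-net give $\|\Xi\Xi^\top-qI\|_2\lesssim\sqrt{np}$ with probability at least $1-2e^{-n}$.

The exponential moment preceding (4) gives $\|\Xi\mu\|^2\le8n\|\mu\|^2$ with probability at least $1-e^{-n}$. Hoeffding's inequality controls $\sum_i\tilde y_i$. By (A1), all three events hold with probability at least $1-\delta$.

Up to conjugation by $\operatorname{diag}(y)$,
$$qZZ^\top=\Xi\Xi^\top+\tilde y(\Xi\mu)^\top+(\Xi\mu)\tilde y^\top+\|\mu\|^2\tilde y\tilde y^\top.$$
Let the last term be $qB$. Since $n\|\mu\|\le\sqrt{np}$, we get $\|A\|_2\lesssim\sqrt{n/p}$ and $|B_{ik}|\lesssim\|\mu\|^2/p$. Now use (A2). ∎

### A.2 Proof of Lemma 4.2

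In this proof, $K$ denotes constants depending on $L,\gamma,\kappa,\delta$. Let $\Psi(W)=W_L\cdots W_1\xi_0$. Since $\phi'$ and $g$ are Lipschitz and $\|x_i\|^2\le2p$, for $\|W\|_F\le1$ we have
$$-\nabla\hat L(W)=\chi\nabla\Psi(W)+O(KN\|W\|_F^L),\qquad\chi=\frac{\phi'(0)^{L-1}\sqrt q\,\|Z^\top\mathbf 1\|}{2n}\asymp\nu.$$
Put $\lambda=\omega\sqrt m$, $V=W/\lambda$ and $h=\alpha\chi\lambda^{L-2}$. Gradient descent becomes
$$\Delta V=h\nabla\Psi(V)+O(KNh\lambda\|V\|_F^L).\tag{6}$$

We first study the flow $\dot V=\nabla\Psi(V)$. It changes $V_1$ only through $a=V_1\xi_0$. Its state is thus $\vartheta=(a,V_2,\dots,V_L)$, whose initial entries are i.i.d. $\mathsf N(0,1/m)$. Let $\|\vartheta\|_2$ be the largest spectral norm of a block.

**Escape.** We claim that there is $K_0(L,\delta)\geq 1$ such that, with probability at least $1-\delta/3$, some $s_1\le K_0$ satisfies
$$\Psi(\vartheta(s_1))\ge1/K_0,\qquad\sup_{s\le s_1}\|\vartheta(s)\|_2\le K_0.\tag{7}$$

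As $m\to\infty$, with probability tending to one the initial state satisfies $\|\vartheta\|_2\le3$, $|\Psi|\le m^{-1/4}$, and $\|\nabla\Psi\|_F\ge\|V_{L-1}\cdots V_2a\|\ge1/2$. On $\{\|\vartheta\|_2\le4\}$, the field $\nabla\Psi$ is bounded and Lipschitz in Frobenius norm, with constants depending only on $L$. Hence, for a time depending only on $L$, the flow stays in this set and $\dot\Psi=\|\nabla\Psi\|_F^2\ge1/16$. This proves (7) for large $m$.

For each of the finitely many remaining $m$, it suffices to show that $\Psi$ almost surely becomes positive. Let $\mathcal A$ be the set of initial states in a given centered ball for which it never does. Since $\frac d{ds}\|\vartheta\|_F^2=2L\Psi$, the time-one map $\Phi$ sends $\mathcal A$ into itself. The polynomial $\Psi$ is multilinear, hence harmonic, so $\Phi$ preserves volume. Therefore $\int_{\mathcal A}\Psi\circ\Phi=\int_{\mathcal A}\Psi$. But $\Psi\circ\Phi>\Psi$ away from the critical points, which form a null set. So $\mathcal A$ is null.

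**Growth.** In this paragraph and the next, write $V_1$ for $a$. Differentiation shows that each $V_{l+1}^\top V_{l+1}-V_lV_l^\top$ is conserved. These matrices have norm at most $K_0^2$, so
$$Q:=\|a\|^2+LK_0^2\ge\|\vartheta\|_2^2.$$
We have $\dot Q=2\Psi$. Each $\nabla_{V_l}\Psi$ has rank at most one, so $|\Psi|\le\|\nabla_{V_l}\Psi\|_F\|V_l\|_2$ and $\dot\Psi\ge L\Psi^2/Q$. It follows that $\Psi/Q^{L/2}$ is nondecreasing after $s_1$, and $\dot Q\ge Q^{L/2}/K$.

Let $\varrho=N^{K_1}>K_0$, with $K_1$ chosen below. Then $\|a\|$ reaches $\varrho$ at a time $s_2$ satisfying
$$s_2\le\int_0^{s_2}Q^{(L-2)/2}\,ds\le K\log\varrho.\tag{8}$$

**Alignment.** At time $s_2$, let $\xi_l$ be the direction of $V_l\cdots V_2a$. Then $\xi_L=1$ because $\Psi>0$. Suppose that $V_lV_l^\top=\varrho^2\xi_l\xi_l^\top+O(K)$ in spectral norm, as holds for $l=1$. Conservation gives the same estimate for $V_{l+1}^\top V_{l+1}$. Thus
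$$\|V_{l+1}(I-\xi_l\xi_l^\top)\|_2\le K,\qquad\|V_{l+1}\xi_l\|^2=\varrho^2+O(K).$$
This yields the hypothesis for $l+1$, and also $V_{l+1}=\varrho\xi_{l+1}\xi_l^\top+O(K)$.

Orthogonal changes of basis in the hidden layers preserve the initial law, the flow and the event (7). Given that event, each $\xi_l$ with $1\le l<L$ is therefore uniform on the sphere, so $\mathbb P(|\xi_{l,j}|\le x)\le x\sqrt m$. Except with probability $\delta/3$, we get $\xi_{\min}\ge\delta/(3Lm^{3/2})$.

**Discretization.** Except with probability $\delta/3$, the full initial parameter satisfies $\|V(0)\|_F\le KN$. Let $\mathcal E_t$ be the Frobenius distance between the $t$-th iterate of (6) and the flow at time $th$. While $\mathcal E_t\le1$ and $(t+1)h\le s_2$, assumption (A3) ensures $\|W\|_F\le1$, and
$$\mathcal E_{t+1}\le\big(1+KhQ(th)^{(L-2)/2}\big)\mathcal E_t+h(h+\lambda)(N\varrho)^K.$$
The function $Q$ is bounded before $s_1$ and increasing afterwards, so (8) also bounds the corresponding Riemann sum. At $t_0=\lfloor s_2/h\rfloor$, Grönwall's inequality gives $\mathcal E_{t_0}\le(h+\lambda)(N\varrho)^K\le1$ for large $D$.

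Including the part of the first layer that the flow leaves fixed, we conclude that
$$\|W_l(t_0)-\rho_0\xi_l\xi_{l-1}^\top\|_2\le KN\rho_0/\varrho,\qquad\rho_0:=\lambda\varrho.$$
Choose $K_1$ so that this implies the stated bound. Then choose $D$ so that also $\nu\rho_0^L\le\kappa$ and $t_0\le T/2$. ∎

### A.3 Proof of Lemma 4.3

At $t_0$, both matrices are $\asymp\rho_0^2|\xi_l||\xi_l|^\top$. Put $a^l=U_l\cdots U_1r$. By (2),
$$U_l\,\Delta U_l^\top\asymp a^l(b^l)^\top,\qquad U_{l+1}^\top\Delta U_{l+1}\asymp b^l(a^l)^\top.$$
So the first-order increments of both matrices are $\asymp a^l(b^l)^\top+b^l(a^l)^\top$. The second-order increments are nonnegative. For layers $l\ge2$, (R1) bounds them by the first-order ones. For the first layer, (R2) bounds their sum by $U_2^\top U_2$. Summing proves the balance law, and taking traces gives $\|U_l\|_F\asymp\rho$.

Next, $U_lU_l^\top b^l\asymp\rho^2b^l$. This is an equality for $l=L$, and it propagates downward because
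$$U_lU_l^\top b^l\asymp U_{l+1}^\top U_{l+1}U_{l+1}^\top b^{l+1}\asymp\rho^2U_{l+1}^\top b^{l+1}=\rho^2b^l.$$
Since $U_l^\top u^l=\rho u^{l-1}$, this says that $U_lu^{l-1}\asymp\rho u^l$. Finally, $\rho\|u^{l-1}\|^2=\langle u^l,U_lu^{l-1}\rangle\asymp\rho\|u^l\|^2$ and $u^L=1$. ∎

### A.4 Proof of Lemma 4.4

By (3) and Lemma 4.3, $\operatorname{rms}(\varepsilon_i)\lesssim\kappa\nu\rho^L$ and $\operatorname{rms}(M_i)\lesssim\nu\rho^L$. Jensen's inequality gives $M\le\frac1n\sum_iM_i\lesssim\nu\rho^L$.

At $t_0$ the vector $u^0$ is constant, so the mean margin is $\gtrsim\nu\rho_0^L$. The inequalities
$$\log2-z/2\le\ell(z)\le\log2-z/2+z^2/8$$
and $\nu\rho_0^L\le\kappa$ then give $M(t_0)\gtrsim\nu\rho_0^L$.

By (2), $\|\Delta W_1\|_F\asymp\|\Delta U_1\|_F\asymp\rho\tau$. Hence $\rho\lesssim\|U_1\|_F\lesssim\sigma$. Convexity of $\ell$, the bound $g\le\ell$, and (R3) give
$$\Delta M\ge\frac{-\Delta\hat L}{g(M)}\gtrsim\frac{\rho^2\tau^2}{\alpha G}=\nu\rho^L\tau.$$
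Put $\lambda=(M/\nu)^{1/L}\lesssim\rho$. By (R1), $\rho(s+1)\le2\rho(s)$, so $\Delta M\lesssim\nu\rho^{L-1}\Delta\lambda$. Thus $\Delta\lambda\gtrsim\rho\tau$. Summing gives $\sigma\lesssim\lambda\lesssim\rho\lesssim\sigma$. ∎

### A.5 Proof of Lemma 4.5

Let $C_\epsilon=2\log(8/\epsilon)$, and suppose first that $M(t)\ge C_\epsilon$. At most $n\ell(M)/\ell(M/2)\le\epsilon n/4$ samples have $M_i\le M/2$. By Lemma 4.4, at most $C'\kappa^2n\le\epsilon n/4$ samples have $|\varepsilon_i|\ge M/4$. By (3), all other samples satisfy $u_i^0\gtrsim1/\sqrt n$. They make up at least half of $I$.

Suppose instead that $M(t)<C_\epsilon$. At every earlier time, $\operatorname{rms}(M_i)\lesssim C_\epsilon$. So at least half of $I$ has $g(M_i)$ bounded below in terms of $\epsilon$. Since $G\le1$, this gives $\sum_{i\in I}r_i\ge c'_\epsilon\sqrt n\|r\|$. By monotonicity and (2),
$$b^0(t)=U_1(t)^\top b^1(t)\gtrsim\rho_0^L\mathbf 1/\sqrt n+\sum_{t_0\le s<t}\rho(s)^{2L-2}r(s).$$
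Sum over $I$. The claim follows because $\rho^{2L-2}\|r\|=\rho^{L-1}\Delta\sigma\gtrsim\Delta(\sigma^L)$ and $\sigma\asymp\rho$. ∎

### A.6 Proof of Lemma 4.6

**Epochs.** Fix a large constant $K=K(L,\gamma)$. Let $t_{k+1}$ be the first time at which $\rho\ge K\rho(t_k)$. Epoch $k$ consists of the steps in $[t_k,t_{k+1})$ that precede $t$. It is *complete* if $t_{k+1}\le t$. During an epoch, $\rho$ changes by a factor at most $2K$. Since $\sigma\asymp\rho$, the sum of $\tau$ over an epoch is $\lesssim K$.

Let $\bar r_k$ be the sum of $r$ over a complete epoch. Evaluate $b^1$ and $\rho$ at $t_{k+1}$. Lemma 4.5 with $\epsilon=1$ gives
$$\rho^{2L-2}\|\bar r_k\|_1\gtrsim\big\langle b^1,(U_1(t_{k+1})-U_1(t_k))\mathbf 1\big\rangle\ge(c-C'/K)\sqrt n\,\rho^L.$$
Fix $K$ so that $C'/K\le c/2$. Then
$$\|\bar r_k\|_1/\sqrt n\asymp\|\bar r_k\|\asymp\rho(t_k)^{2-L}.\tag{9}$$
By the Paley–Zygmund inequality, a constant fraction of the coordinates of $\bar r_k$ are $\gtrsim\|\bar r_k\|/\sqrt n$. A second use of Lemma 4.5 shows that
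$$\langle\bar r_k,\zeta\rangle\gtrsim\rho(t_k)^{2-L}\qquad\text{for }\zeta\in\{u^0(t),\ \mathbf 1/\sqrt n\}.$$
Both choices of $\zeta$ also satisfy $\langle\mathbf 1/\sqrt n,\zeta\rangle\gtrsim1$.

**The first layer.** Lemma 4.3 and Cauchy–Schwarz give $\rho u^1\asymp U_1u^0\lesssim w$. So $\Delta w\lesssim\tau\rho u^1\lesssim\tau w$, and $w$ grows by a bounded factor in each epoch.

Let $t_k\le t<t_{k+1}$, and set $t_{-1}=t_0$. Since $b^1$ is nondecreasing, for either $\zeta$,
$$U_1(t)\zeta\gtrsim w(t_0)+\sum_{k'<k}b^1(t_{k'})\rho(t_{k'})^{2-L}\gtrsim w(t_{k-1})\gtrsim w(t).$$
The middle inequality bounds the growth of $w$ in epoch $k'-1$ by the term with index $k'$. The reverse bound $U_1\zeta\lesssim w$ is Cauchy–Schwarz. This proves $w\asymp\rho u^1\asymp U_1\mathbf 1/\sqrt n$.

**The upper layers.** We now have $U_1r\lesssim\|r\|\rho u^1$ and $|E|r\lesssim\kappa\|r\|\rho u^1$. Equation (2) and Lemma 4.3 give $\Delta U_l\lesssim\tau X_l$ and $|R_l|\lesssim\kappa\tau X_l$.

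In particular, $\Delta U_l^\top b^l\lesssim\tau b^{l-1}$ for $l\ge2$. Downward induction yields $b^l(s+1)\le(1+C'\tau(s))b^l(s)$ for $l\ge1$ and $s<t$. Hence
$$\text{each entry of }b^l\ (l\ge1)\text{ and of }X_l\ (l\ge2)\text{ varies by a bounded factor in an epoch.}\tag{10}$$

In a complete epoch, (R3) gives $\sum_s\|r(s)\|^2\lesssim\kappa\rho(t_k)^{4-2L}$. So, with all sums taken over that epoch, (9) implies
$$\sum_sU_1(s)r(s)\gtrsim b^1(t_k)\sum_{s'<s}\langle r(s'),r(s)\rangle=\frac{b^1(t_k)}2\Big(\|\bar r_k\|^2-\sum_s\|r(s)\|^2\Big)\gtrsim\rho(t_k)^{3-L}u^1(t_k).$$
Insert this in (2), bounding the other factors below by their values at $t_k$. By Lemma 4.3,
$$U_l(t_{k+1})-U_l(t_k)\gtrsim X_l(t_k)\gtrsim X_l(t_{k+1}).$$
Also $U_l(t_0)\gtrsim X_l(t_0)$. Thus $\sum_{k:\,t_k\le t}X_l(t_k)\lesssim U_l(t)$. The last claim follows from (10) and the bound on $\sum\tau$ in each epoch. ∎

### A.7 Proof of Lemma 4.7

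Let $t$ be good. We show that step $t$ is regular. By Lemma 4.4 and $\nu\ge1$,
$$G^2\le\hat L\le e^{-M}\le e^{-c\rho^L}.$$
So $\tau=\alpha\nu G\rho^{L-2}\lesssim\alpha\nu$, which gives $\tau\le\kappa$ by (A3).

**Conditions (R1) and (R2).** Lemma 4.6 shows that both $\sum_{s\le t}|R_l(s)|$ and $\Delta U_l(t)$ are $\lesssim\kappa U_l(t)$. This gives (R1). Next,
$$\Delta U_1\Delta U_1^\top\lesssim\tau^2\rho^2u^1(u^1)^\top=\tau^2U_2^\top X_2.$$
The sum of these terms over $s\le t$ is $\lesssim\kappa U_2(t)^\top\sum_s\tau(s)X_2(s)\lesssim\kappa U_2(t)^\top U_2(t)$. This gives (R2).

**The bound $\hat L\le3G$.** Let $\pi$ be the fraction of negative margins. Then $\sqrt\pi\le2G$ and $\pi\log2\le e^{-M}$. If $\pi>0$, it follows that $M\le\log(3n)$.

Row $j$ of $U_1A+E_0Z^\top$ has norm $\lesssim\kappa w_j/\log(3n)$. The entries in row $j$ of $U_1B$ are at most $\kappa w_j/\sqrt n$ in absolute value. So the bound on $|\varepsilon_i|$ in (3) splits into a vector with rms $\lesssim\kappa M/\log(3n)$ and a vector with entries $\lesssim\kappa M$. Therefore
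$$\frac1n\sum_i\max(-M_i,0)\lesssim\kappa M\Big(\frac{\sqrt\pi}{\log(3n)}+\pi\Big)\lesssim\kappa G.$$
Since $\ell(z)\le2g(z)+\max(-z,0)$, we get $\hat L\le3G$.

**Descent.** On the unit ball around $W(t)$, each $\nabla M_i$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz, where $\Gamma=C'N(1+\rho)^{3L}$. By (A3) and $\hat L\le e^{-c\rho^L}$, we have $\alpha\Gamma^2\hat L\le1/10$. The step therefore stays in this ball and changes each margin by at most $1/10$.

Since $|\ell'|,\ell''\le\ell$, the gradient of the loss is $3\Gamma^2\hat L$-Lipschitz along the step. Hence $\Delta\hat L\le-\frac\alpha2\|\nabla\hat L\|_F^2$, which completes (R3). By induction, every time is good.

**Rate.** While $M\le1$, we have $G\gtrsim1$, $\sigma\lesssim1$, and $\Delta\sigma/\sigma\gtrsim\tau\gtrsim\alpha\omega^{L-2}$. Since $\sigma(t_0)\ge\omega$, it follows that $M>1$ before time $T-1$ when $D$ is large.

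From then on, $\nu^2\rho^{2L-2}\ge(\nu\rho^L)^{2-2/L}\gtrsim1$ and $G\gtrsim\hat L\gtrsim e^{-M}$. Lemma 4.4 gives $\Delta M\gtrsim\alpha e^{-M}$, so $\Delta(e^M)\gtrsim\alpha$. Finally, $\hat L\le e^{-M}$. ∎

### A.8 Proof of Lemma 4.8

Constants may now depend on $\theta$. The notation $o(\cdot)$ refers to $t\to\infty$ with everything else fixed. Let $c_i=U_1e_i$, and let a bar denote the average over the class of $i$. Define
$$\chi_i=\sum_{1\le l<L}\sum_j(u_j^l)^2\,\big|\phi'_{y_i,l,j}(h_{ij}^l)-\phi'_{y_i,l,j}(+\infty)\big|\lesssim1.$$

**Step 1: for large $t$, the mean of $\chi_i$ is $\lesssim\epsilon$.** By (9) and Lemma 4.6, each epoch multiplies every entry of $U_1\mathbf 1$ by at least $1+c$. So every entry of $\rho^lu^l\asymp U_l\cdots U_2w$ tends to infinity.

Since $\ell(M_i)\le n\ell(M)$, eventually all margins exceed $M/2$. By (3), all but $C'\kappa^2n$ samples then have $u_i^0\gtrsim1/\sqrt n$, and hence $\|c_i\|\gtrsim\rho/\sqrt n$.

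Go back a number of epochs depending only on $\epsilon$, to a time $s$ with $\rho(s)^2\le\epsilon\rho(t)^2$. After discarding another $C'\epsilon n$ samples, we have $\|c_i(s)\|\le\|c_i(t)\|/2$. The remaining samples satisfy $\sum_{s\le s'<t}r_i(s')\gtrsim\rho^{2-L}/\sqrt n$. By (10),
$$c_i(t)\gtrsim b^1(s)\sum_{s\le s'<t}r_i(s')\ge c_\epsilon\rho u^1/\sqrt n.$$

For these samples, the contribution of $U_1$ to $h_{ij}^l$ is at least $c'_\epsilon\nu\rho^lu_j^l$. The contribution of $E$ has rms $\lesssim\kappa\nu\rho^lu_j^l$ over $i$. Take $\kappa$ small in terms of $\epsilon$. Then, for each neuron, all but $C'\epsilon n$ samples have
$$h_{ij}^l\ge c'_\epsilon\nu\rho^lu_j^l/2\to\infty.$$
This proves Step 1.

**Step 2: comparison with the margins.** Let $d_i^\infty$ be $d_i^1$ with every slope replaced by its limit at $+\infty$. It depends on $i$ only through $y_i$. Put
$$\zeta_i=\langle d_i^1,c_i-\bar c_i\rangle-(M_i-\bar M_i)/\sqrt q,$$
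and decompose it as
$$\zeta_i=\Big[\langle d_i^1,c_i\rangle-\frac{M_i}{\sqrt q}\Big]+\Big[\frac{\bar M_i}{\sqrt q}-\langle d_i^\infty,\bar c_i\rangle\Big]+\langle d_i^\infty-d_i^1,\bar c_i\rangle.$$
We bound the Euclidean norm of each term as a vector indexed by $i$.

- Since $\phi(z)-z\phi'(z)=o(|z|)$ as $|z|\to\infty$, telescoping over layers gives $\langle d_i^1,h_i^1\rangle=M_i+o(\rho^L)$. By (1), the first term has norm $\lesssim\kappa\rho^L+o(\rho^L)$.
- Replacing $h_i^1$ by $\sqrt q\,c_i$ changes the margin by $\lesssim\sqrt q(|E|^\top b^1)_i$. It also makes all preactivations nonnegative, so the new margin is $\sqrt q\langle d_i^\infty,c_i\rangle+o(\rho^L)$. Class averaging is a contraction, so the second term obeys the same bound as the first.
- We have $0\le\bar c_i\lesssim\rho u^1/\sqrt n$. Replace the slopes one layer at a time and use Lemma 4.3. This bounds the third term by $C'\rho^L\chi_i/\sqrt n$ in absolute value. By Step 1, its norm is $\lesssim\sqrt\epsilon\,\rho^L$.

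Thus $\|\zeta\|\lesssim\sqrt\epsilon\,\rho^L$ for large $t$.

**Step 3: summation.** Since $r_i$ is a decreasing function of $M_i$, we have $\sum_ir_i(M_i-\bar M_i)\le0$. So for large $t$,
$$\Delta\|U_1\Pi\|_F^2=2\sum_ir_i\langle d_i^1,c_i-\bar c_i\rangle+\|\Delta U_1\Pi\|_F^2\le2\|r\|\|\zeta\|+C'\rho^2\tau^2\lesssim\sqrt\epsilon\,\rho^2\tau.$$
By Lemma 4.4, $\sum_{s<t}\rho(s)^2\tau(s)\lesssim\rho(t)^2$. Hence $\limsup_t\|U_1\Pi\|_F^2/\rho^2\lesssim\sqrt\epsilon$. Since $\epsilon$ was arbitrary, the lemma follows. ∎

## B Proofs of Propositions 3.3 and 3.4

**Proof of Proposition 3.3.** Lemma 4.3 gives $\|U_l\|_2\asymp\|U_l\|_F\asymp\rho$. For $l\ge2$ we have $W_l\asymp U_l$. For $l=1$, use (1), $\|ZZ^\top-I\|_2\le2\kappa$ and $\|E_0\|_F\lesssim\kappa\rho$. Lemma 4.7 gives $\rho\to\infty$. ∎

**Proof of Proposition 3.4.** Here $q=p$. The proof of Lemma 4.1 applies with two mean directions. Together with Hoeffding's inequality, it shows that with probability at least $1-\delta$ the sample is $\kappa$-nearly orthogonal and
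$$\big||I_\pm|-n/2\big|\le\kappa n,\qquad\Big|\sum_{i\in I_\pm}s_i\Big|\le\kappa n,\qquad\sum_i\langle z_i,\mu_\pm\rangle^2\le8n\|\mu\|^2.$$
Lemmas 4.2–4.8 and the implication (5) therefore apply. For all signs $y,y'$,
$$|\langle v_y,\mu_{y'}\rangle|\le\big(\kappa\sqrt{\Lambda_0}+\sqrt{8/C}\big)\sqrt{np},\qquad\|Z\mu_y\|\le\sqrt{\Lambda_0}+1.$$

Condition on the cluster of a test point $(x,y)$. The pair $\langle v_\pm,-yx\rangle/\sqrt{np/2}$ is Gaussian. For small $\kappa$ and large $C$, its mean and covariance are arbitrarily close to $0$ and $I_2$. So both coordinates exceed $0.01$ with probability at least $0.24$.

By Lemma 4.8 and (4), for large $t$ we have $\|Yx\|\lesssim\epsilon\rho\sqrt{\Lambda_0}$ with probability at least $0.96$. Take $\epsilon$ small. On the intersection of the two events, (5) with the sign $-y$ gives $-yf(x)>0$. This intersection has probability at least $1/5$. ∎
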